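# Finding Optimal Cluster Structure amidst Arbitrary Background Noise

Claude

*Autonomous unpublished manuscript*

A data set often consists of several cohesive groups and a large background that belongs to none of them. The standard way to cluster such data is to let the algorithm discard points. It chooses $k$ centers and $m$ data points so that the $k$-median or $k$-means cost of the chosen points is as small as possible. This problem is NP-hard. When there is no background, the hardness is known to disappear once the optimal clusters are well separated. One would like the same to hold with a background, over which the user has no control.

Existing guarantees of exact recovery put a second condition on the background. It must be small, or stay away from the clusters, or, in the model of Kushagra, Samadi and Ben-David [15], be *structureless*, meaning that it has no dense part. Those authors also gave evidence that some such condition is needed. Under arbitrary noise, no clustering tree and no short list can represent all the well-separated clusterings of subsets of the data.

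We show that finding the optimal clustering requires no such condition. Suppose that any two optimal clusters are farther from each other than either is wide. Then the optimum can be computed **exactly**, in deterministic quasi-polynomial time, for any number of clusters. The discarded points may outnumber the clustered ones, touch the clusters, join them by dense bridges, and form clusters of their own. The separation requirement is tight. If the distance between two clusters may *equal* their diameter, the problem is NP-hard, even with structureless noise.

The algorithm treats clustering as a learning problem. The unknown optimum labels candidate clusters as right or wrong. An exchange argument shows that, on any polylogarithmic number of candidates, we can compute a labeling that the optimum does not produce. This is a bound on VC-dimension, and it lets us enumerate a quasi-polynomial list of guesses, one of which contains the whole optimum. For larger constant separation we also give polynomial-time algorithms. These compete with every well-separated clustering of every subset of the data, whether or not it is optimal.

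## 1 Related Work

Following Bilu and Linial [10], Awasthi, Blum and Sheffet [4] showed that center-based objectives can be optimized in polynomial time if the optimum has $\alpha$-center proximity with $\alpha\ge3$. The constant was lowered to $1+\sqrt2$ in [6] and to $2$ in [3], and the problem is NP-hard for $\alpha<2$ [9]. In these results every point belongs to a well-separated cluster.

Clustering with discarded points goes back to trimmed $k$-means [13] and to the outlier and penalty formulations of [11]. For general inputs there are constant-factor approximations [14], including a recent $(9+\epsilon)$-approximation for $k$-means [17]. Better ratios are available in time exponential in $k$ [1].

Several works combine separation with noise. In [5, 6, 8] the amount of noise is limited, for instance in terms of the size of the smallest cluster. Chekuri and Gupta [12] solve $k$-median with outliers exactly on $2$-perturbation resilient inputs. Their assumption also constrains the noise, since it forces each clustered point to be closer to its center than to any outlier.

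The closest work is [15]. It allows any amount of noise, provided that every ball of the largest cluster radius holds fewer noise points than half the smallest cluster. Under this *sparse noise* condition, it captures all clusterings of a given minimum cluster size with center proximity $\alpha\ge2+\sqrt7$. It has a similar result for center separation $\lambda\ge4$. For arbitrary noise it proves only negative results, ruling out trees and short lists for $\alpha<3+2\sqrt2$ and for $\lambda<6$.

Our main theorem applies under arbitrary noise for $\alpha\ge2+\sqrt5$ and for $\lambda\ge4$. As far as we know, no exact algorithm substantially faster than trying all $n^k$ sets of centers was available in this setting, for any constant $\alpha$ or $\lambda$.

Several of our tools come from earlier work. Lemma 11 is an algorithmic form of the disambiguation theorem for partial concept classes of Alon, Hanneke, Holzman and Moran [2], and it uses their halving argument. That theorem is related to Yannakakis's protocol for clique versus independent set [16]. Our hardness proof adapts the covering reduction of [4]. Section 5 uses greedy selection in the style of [11] and a Lagrange multiplier. The new steps are the exchange argument of Lemma 10 and the way Alg. 1 rebuilds its list without letting it grow.

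### 1.1 Outline

Section 2 gives the definitions. Section 3 exhibits simple inputs that meet our assumption but not the earlier ones. Section 4 contains the main result (Theorem 14) and the lower bounds, and Section 5 contains the polynomial-time algorithms. The longer proofs are in the appendix.

Two questions remain open. We do not know whether the running time $n^{O(\log^4n)}$ can be made polynomial. Also, our thresholds are tight for diameter separation and center separation, but for center proximity there is a gap between $3$ and $2+\sqrt5$.

## 2 Notation and definitions

Let $(X,d)$ be a metric space whose $n$ points are numbered $1,\dots,n$. Fix a strictly increasing function $g$ with $g(0)=0$. The choices $g(x)=x$ and $g(x)=x^2$ give $k$-median and $k$-means. Distances and their images under $g$ are given as rationals. As in [15], centers are data points.

**Definition 1** (Clustering). A *$k$-clustering* $\mathcal C$ consists of disjoint sets $S_1,\dots,S_k\subseteq X$ and centers $s_i\in S_i$. The remaining points are *noise*. We write
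$$r_i=\max_{x\in S_i}d(x,s_i),\qquad r(\mathcal C)=\max_ir_i,\qquad \operatorname{cost}(\mathcal C)=\sum_i\sum_{x\in S_i}g(d(x,s_i)).$$

**Definition 2** (Objectives). The *trimmed problem* asks for a cheapest $k$-clustering with exactly $m$ clustered points, where $k\le m\le n$. The *penalized problem* asks for a $k$-clustering that minimizes its cost plus $\theta$ times the number of noise points, where $\theta\ge0$.

**Definition 3** (Separation). A clustering has each of the following properties if the stated inequality holds for all $i\ne j$, all $x,x'\in S_i$ and all $y\in S_j$.

- *$\alpha$-center proximity* [4]: $\alpha\, d(x,s_i)<d(x,s_j)$.
- *$\lambda$-center separation* [8, 15]: $\lambda\, r(\mathcal C)<d(s_i,s_j)$.
- *Diameter separation*: $\operatorname{diam}(S_i)<d(x,y)$.
- *Strict separation* [5]: $d(x,x')<d(x,y)$.

None of these conditions mentions the noise. They are related by standard estimates (compare [4, 6, 9]).

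**Lemma 4.** *Diameter separation follows from $(2+\sqrt5)$-center proximity and from $4$-center separation. Strict separation follows from $(2+\sqrt3)$-center proximity and from diameter separation.*

**Definition 5** (Items and packings). For $c\in X$, order $X$ by distance from $c$, breaking ties by number. An *item* is a nonempty initial segment of this order, with $c$ as its center. There are $n^2$ items, and each has a radius and a cost as a cluster. Two items *meet* if they share a point. A *packing* $P$ is a family of pairwise disjoint items. Its *signature* is
$$\operatorname{sig}(P)=\Big(|P|,\ \sum_{B\in P}|B|\Big).$$

To break ties, we replace the cost of the $i$-th item by the pair $(\text{cost},2^i)$. Pairs are added coordinatewise and compared lexicographically, so different packings have different costs. A packing is *optimal* if it is the cheapest packing with its signature.

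**Lemma 6.** *If every optimal solution of the trimmed or penalized problem has strict separation, then some optimal solution of that problem is a packing.*

*Proof.* Take an optimal solution that minimizes the sum of the numbers of its clustered points. Suppose that some $y\notin S_i$ precedes some $x\in S_i$ in the order of $s_i$. By strict separation, $y$ is in no other cluster. Exchanging $x$ for $y$ then either lowers the cost, or keeps the cost and lowers the sum. Both are impossible. □

## 3 Justification of the assumption

We assume only that the optimal clusters are separated from one another. This can hold when the background is almost as dense as the clusters and fills all the space between them.

**Theorem 7.** *Let $X\subseteq\mathbb R$ contain $k$ disjoint blocks, each made of $t=2q+1\ge3$ consecutive points at spacing $1$. Let all other gaps between consecutive points be $1+\epsilon$, where $\epsilon>0$. For $m=kt$, the unique optimum of the trimmed problem consists of the blocks, centered at their midpoints.*

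*Proof.* All gaps are at least $1$, so a cluster of $j$ points costs at least $\varphi(j)=\sum_{i=1}^{j-1}g(\lceil i/2\rceil)$. The increments of $\varphi$ are nondecreasing, and
$$\varphi(t+1)-\varphi(t)=g(q+1)>g(q)=\varphi(t)-\varphi(t-1).$$
Hence every solution costs at least $k\varphi(t)$. Equality requires each cluster to have $t$ points and cost $\varphi(t)$, and the only such clusters are the centered blocks. □

When the blocks are far apart, this optimum has all the properties of Def. 3. However, a ball of radius $q$ in the background holds about $t/(1+\epsilon)$ noise points, so for small $\epsilon$ the noise is not sparse. The input is also not $2$-perturbation resilient, since shrinking a stretch of $t$ noise points by a factor $1+2\epsilon$ changes the optimum.

## 4 Exact recovery

This section determines how much separation is needed to compute the optimum.

- *Positive result under arbitrary noise.* In Section 4.1 we solve the trimmed problem under diameter separation and the penalized problem under strict separation, both in time $n^{O(\log^4n)}$.
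- *Lower bound under sparse noise.* In Section 4.2 we show that both problems are NP-hard if equality is allowed in these conditions. The same holds for $\lambda<4$ and for $\alpha<3$.
- *Lower bound for trees and lists.* In Section 4.3 we show that, for every constant $\alpha$ and $\lambda$, exponentially many trees are needed to represent all separated clusterings.

### 4.1 Positive result under arbitrary noise

The algorithm works with an ordered family of items $B_1,\dots,B_N$, where $N\le n^2$. Packings are taken from this family. For a packing $O$, write $O_t=O\cap\{B_1,\dots,B_t\}$. Separation enters only through the following property.

**Definition 8** (Exclusive packing). A packing $O$ is *exclusive* if, for every $A\in O$, each item that precedes $A$ and meets $A$ meets no other member of $O$.

**Definition 9** (Labels and patterns). A packing $O$ labels an item $+$ if the item belongs to $O$. It labels an item $-$ if the item meets a member of $O$ that precedes it. All other items are unlabeled. A *pattern* assigns signs to a set of items, called its *domain*. A partial labeling *matches* the pattern if it gives every item of the domain the assigned sign.

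Put
$$W=(2n+1)^2,\qquad \ell=\lfloor\log_2W\rfloor+1,\qquad h=4\ell^3.$$
The first lemma rules out one pattern on any $h$ items. The second turns this information into a list.

**Lemma 10** (Forbidden pattern). *Given a nonempty list $\mathcal L$ of packings and a set $D\subseteq\{B_1,\dots,B_t\}$ of $h$ items, one can compute in time $|\mathcal L|\,2^{O(h)}\operatorname{poly}(n)$ a pattern with domain $D$ and the following property. If $O$ is optimal and exclusive, and $O_{t-1}$ is contained in a member of $\mathcal L$, then the labeling of $O$ does not match the pattern.*

**Lemma 11** (Listing, after [2]). *Let $V$ have at most $N$ elements, and let one pattern be given on each $h$-subset of $V$. In time $(N+1)^{O(h\log(N+1))}$ one can list at most $(N+1)^{h\log_2(N+1)}$ subsets of $V$ with the following property. For every partial labeling that matches none of the patterns, some listed set contains all its $+$ elements and none of its $-$ elements.*

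Alg. 1 admits the items one at a time. It maintains a list of packings, one of which contains the admitted part of the optimum. Extending each member of the list at every step would make the list grow exponentially. Instead, the old list is used only to compute forbidden patterns, and the new list is built from those patterns alone.

> **Algorithm 1: Listing the optimal exclusive packings**
>
> **Input:** Ordered items $B_1,\dots,B_N$ and their costs.
> **Output:** A list of packings.
>
> 1. Set $\mathcal L_0=\{\emptyset\}$. Perform steps 2–4 for $t=1,\dots,N$.
> 2. For each $h$-subset of $\{B_1,\dots,B_t\}$, compute a pattern by Lemma 10, using $\mathcal L_{t-1}$.
> 3. Apply Lemma 11 to these patterns, with $V=\{B_1,\dots,B_t\}$.
> 4. For each listed set $K$, put into $\mathcal L_t$ the family of those members of $K$ that meet no later member of $K$.
> 5. Output $\mathcal L_N$.

**Theorem 12.** *Every optimal exclusive packing is contained in one of the packings output by Alg. 1.*

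*Proof.* The families formed in step 4 are packings, because of any two members of $K$ that meet, the earlier is removed.

Let $O$ be optimal and exclusive. We show by induction that $O_t$ is contained in a member of $\mathcal L_t$. This is clear for $t=0$. If it holds for $t-1$, then by Lemma 10 the labeling of $O$ matches none of the patterns of step 2. By Lemma 11, some listed set $K$ contains $O_t$ and no item labeled $-$. An item that meets some $A\in O_t$ and comes after $A$ is labeled $-$, so it is not in $K$. Hence step 4 keeps all of $O_t$. □

**Theorem 13.** *Alg. 1 runs in time $n^{O(\log^4n)}$.*

*Proof.* We have $h=O(\log^3n)$, so by Lemma 11 every list has size $n^{O(\log^4n)}$. Each of the $N$ rounds applies Lemma 10 at most $N^h$ times and Lemma 11 once. □

We can now state the main result.

**Theorem 14** (Trimmed problem). *There is a deterministic algorithm with running time $n^{O(\log^4n)}$ that solves the trimmed problem exactly whenever all its optimal solutions have diameter separation. In particular, it does so whenever they have $\alpha$-center proximity with $\alpha\ge2+\sqrt5$, or $\lambda$-center separation with $\lambda\ge4$.*

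*Proof.* Let $O$ be the optimal packing with signature $(k,m)$. By Lemma 6 it exists and solves the trimmed problem, so it has diameter separation.

Order all items by nondecreasing diameter. If $B$ precedes and meets $A\in O$, then every point of $B$ is within distance $\operatorname{diam}(A)$ of a point of $A$. So $B$ meets no other member of $O$, and $O$ is exclusive.

Run Alg. 1. In each output packing, find the cheapest subfamily with signature $(k,m)$ by the usual knapsack dynamic program. By Theorem 12, the cheapest of these subfamilies is $O$. The last sentence of the theorem follows from Lemma 4. □

For the penalized problem, a different order gives a better constant.

**Theorem 15** (Penalized problem). *The penalized problem can be solved exactly in time $n^{O(\log^4n)}$ whenever all its optimal solutions have strict separation. In particular, this holds under $\alpha$-center proximity with $\alpha\ge2+\sqrt3$.*

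*Proof.* Call $\operatorname{cost}(B)-\theta|B|$ the *net cost* of an item, with ties broken as before. Let $O$ be the packing of $k$ items with the least net cost. It is optimal for its signature. By Lemma 6 it solves the penalized problem, so it has strict separation.

Say that $B$ is *inside* $A$ if some $x\in A\cap B$ satisfies
$$\max_{y\in B}d(x,y)\le\max_{y\in A}d(x,y).$$
Of any two items that meet, at least one is inside the other. If $B\neq A$ is inside $A\in O$, then by strict separation $B$ meets no other member of $O$. So $B$ could replace $A$, and it must have a larger net cost.

Delete every item that has an item of smaller net cost inside it. All members of $O$ survive. Order the survivors by decreasing net cost. Suppose a survivor $B$ precedes and meets $A\in O$. Then $A$ is not inside $B$, since otherwise $B$ would have been deleted. So $B$ is inside $A$ and meets no other member of $O$.

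Thus $O$ is exclusive. We finish as in Theorem 14, trying every $m$. □

Alg. 1 uses neither the metric nor the form of the cost. Theorems 12 and 13 hold for any polynomial-size family of candidate clusters with arbitrary costs.

### 4.2 Lower bound under sparse noise

**Theorem 16.** *The trimmed and penalized problems are NP-hard even under the promise that every optimal solution has all of the following properties.*

- *The distance between any two clusters is at least the diameter of every cluster.*
- *It has $\lambda$-center separation for every $\lambda<4$ and $\alpha$-center proximity for every $\alpha<3$.*
- *The total number of noise points is less than half the size of the smallest cluster.*

The last property implies that the noise is $\eta$-sparse in the sense of [15], for every $\eta$. Therefore, unless NP has quasi-polynomial algorithms, the threshold for exact recovery in quasi-polynomial time is $\lambda=4$ for both sparse and arbitrary noise.

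### 4.3 Lower bound for trees and lists

As in [15], a clustering tree of $X$ *captures* a clustering if some pruning of the tree agrees with it on the clustered points. A partition of $X$ can be viewed as a tree, so the next bound also applies to lists. It extends the lower bounds of [15] for arbitrary noise to all constants, and it explains why Alg. 1 has to use the objective.

**Theorem 17.** *Let $\alpha,\lambda\ge1$, let $L>\max(\alpha+1,\lambda)$ be an integer, and let $k$ be even. There is a metric space on $kL$ points in which at least $e^{k/(2L)}$ trees are needed to capture all $k$-clusterings with $\alpha$-center proximity and $\lambda$-center separation.*

## 5 Recovery in polynomial time

In this section we make no promise about the optimum. The algorithms compete with every separated clustering of every subset of $X$. We use the original costs, without tie-breaking, and write
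$$w_\theta(B)=\theta|B|-\operatorname{cost}(B).$$
Minimizing the penalized cost of a packing means maximizing its total $w_\theta$.

Replacing a cluster by the item with the same center and size increases neither its cost nor its radius. Under the separation conditions below, the resulting items are disjoint. We may therefore assume that the clustering we compete with is a packing.

### 5.1 Positive result under center separation

For the penalized problem, a simple greedy rule reaches the threshold of Theorem 16.

**Theorem 18.** *In polynomial time one can find a $k$-clustering whose penalized cost is at most that of every $k$-clustering $\mathcal C$ with $4$-center separation.*

*Proof.* Try all values of $r$, and keep the best outcome of the following rule. Pick $k$ times an item of radius at most $r$ that is disjoint from the earlier picks and has the largest $w_\theta$.

For $r=r(\mathcal C)$, each pick meets at most one cluster of $\mathcal C$. So at step $j$ one of the $j$ best clusters of $\mathcal C$ is still available. Hence the $j$-th pick is at least as good as the $j$-th best cluster. □

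### 5.2 Positive result under center proximity

Call a clustering *widely separated* if $d(s_i,s_j)>115\max(r_i,r_j)$ for all $i\ne j$. This follows from $\alpha\ge116$ and from $\lambda\ge115$. We have not optimized the constant.

Fix an integer $j_0$ such that $23\cdot5^{j_0}$ is less than every nonzero distance. The *level* of an item is the least integer $j\ge j_0$ such that its radius is at most $5^j$. The *net* of an ordering of items is obtained by scanning them in order. An item of level $j$ is kept unless a previously kept item of level $j$ has its center within $8\cdot5^j$ of this item's center.

Alg. 2 sorts the items by $w_\theta$ for every $\theta$ and takes the resulting nets. Two nets together are sparse enough for dynamic programming. We will show that some two consecutive nets contain a good solution.

> **Algorithm 2: Competing with all widely separated clusterings**
>
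> **Input:** $(X,d)$, $k$, $m$ and $\epsilon\in(0,1]$.
> **Output:** A $k$-clustering of $m$ points.
>
> 1. Perform steps 2–5 for every packing $G$ of $\min(k,\lceil1/\epsilon\rceil)$ items.
> 2. Retain the items that meet no member of $G$ and cost no more than its cheapest member.
> 3. Split $(0,\infty)$ into intervals on which the order of these items by decreasing $w_\theta$ is constant. Compute the net of each order.
> 4. Consider each net, and each union of two consecutive nets. For a member $B$ of level $j$, let $K(B)$ be the union of the items in the component of $B$ in the intersection graph of the members of level at most $j$.
> 5. Find a cheapest family of $k-|G|$ members whose sets $K(B)$ are disjoint and which, together with $G$, covers at least $m$ points.
> 6. Output the best solution found, after discarding surplus points other than centers. If none was found, output any feasible solution.

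**Theorem 19.** *Alg. 2 runs in time $n^{O(1/\epsilon)}$. Its output costs at most $(1+\epsilon)\operatorname{cost}(\mathcal C)$ for every widely separated $k$-clustering $\mathcal C$ of $m$ points. For the penalized problem, one can find in polynomial time a $k$-clustering that is at least as good as every widely separated $k$-clustering.*

## Appendix: Remaining proofs

### A.1 Proof of Lemma 4

Assume $\alpha$-center proximity. Let $x\in S_i$ and $y\in S_j$ with $i\neq j$, and put $\Delta=d(x,y)$. Let $a$ be the larger of $d(x,s_i)$ and $d(y,s_j)$. Center proximity at the point attaining $a$ gives $\alpha a<\Delta+a$. Hence
$$a<\frac{\Delta}{\alpha-1},\qquad d(s_i,s_j)\le\Delta+2a<\frac{\alpha+1}{\alpha-1}\Delta.$$
Center proximity at the point of $S_i$ farthest from $s_i$ gives $(\alpha-1)r_i<d(s_i,s_j)$. Therefore
$$r_i<\frac{\alpha+1}{(\alpha-1)^2}\Delta.$$

For $\alpha\ge2+\sqrt5$, this gives $\operatorname{diam}(S_i)\le2r_i<\Delta$. For $\alpha\ge2+\sqrt3$ and $x'\in S_i$, it gives
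$$d(x,x')\le a+r_i<\frac{2\alpha}{(\alpha-1)^2}\Delta\le\Delta.$$

Under $4$-center separation, $\Delta>4r(\mathcal C)-2r(\mathcal C)\ge\operatorname{diam}(S_i)$. Diameter separation implies strict separation by definition. □

### A.2 Proof of Lemma 10

For $v\in D$, let $\mathcal N(v)$ be the family of items that precede $v$ and meet $v$.

Suppose first that there are distinct $v,v'\in D$ such that $v$, or some item of $\mathcal N(v)$, meets $v'$. No exclusive packing contains both $v$ and $v'$, so we output the pattern with all signs $+$.

From now on we may assume the following.

$(*)$ *The family $D$ is a packing, and for each $v\in D$ the items of $\mathcal N(v)$ meet no other member of $D$.*

In particular, no item belongs to two of the families $\mathcal N(v)$.

**Substitutes.** A *substitute* for $H\subseteq D$ is a family $Q\subseteq\bigcup_{v\in H}\mathcal N(v)$ that is contained in some member of $\mathcal L$. Its *effect* is $\operatorname{sig}(Q)-\operatorname{sig}(H)$, and its *price* is $\operatorname{cost}(Q)-\operatorname{cost}(H)$. Both $Q$ and $H$ are packings, so all effects lie in $\{-n,\dots,n\}^2$, a set of size $W$.

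Let $p(H,e)$ be the least price of a substitute for $H$ with effect $e$, if one exists. It is computed by one knapsack dynamic program for each member of $\mathcal L$.

**The pattern.** For each effect $e$, consider the sets $H\subseteq D$ with $1\le|H|\le\ell$ for which $p(H,e)$ is defined. Rank them by nondecreasing $p(H,e)$. For $Z\subseteq D$, let $\operatorname{first}(e,Z)$ be the first set in this ranking that has no member in $Z$, if there is one.

An *$e$-chain* is a possibly empty sequence $z_1,\dots,z_q$ such that
$$z_i\in\operatorname{first}(e,\{z_1,\dots,z_{i-1}\})\qquad\text{for all }i.$$
Its elements are distinct. Over all effects, there are at most $W\ell^\ell$ chains of length $\ell$.

A uniformly random subset of $D$ of size $2\ell^2$ contains a given chain of length $\ell$ with probability at most $(2\ell^2/h)^\ell=(2\ell)^{-\ell}$. Since $W<2^\ell$, some set $J\subseteq D$ of size $2\ell^2$ contains no chain of length $\ell$. We find one by exhaustive search. We output the pattern that is $-$ on $J$ and $+$ on $D\setminus J$. The whole computation takes time $|\mathcal L|\,2^{O(h)}\operatorname{poly}(n)$.

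**The pattern is not matched.** Let $O$ be as in the lemma, and suppose that its labeling matches the pattern.

For $v\in J$, let $P(v)$ be the family of members of $O$ that meet $v$. Since $v$ is labeled $-$, one of them precedes $v$. If another came after $v$, exclusivity would be violated. So $P(v)\subseteq\mathcal N(v)\cap O_{t-1}$.

It follows that, for every $H\subseteq J$, the family $P(H)=\bigcup_{v\in H}P(v)$ is a substitute for $H$. Write $e(H)$ for its effect. By $(*)$ the union is disjoint, so
$$e(H)=\sum_{v\in H}e(\{v\}).$$

For each effect $e$, choose an $e$-chain in $J$ that cannot be extended within $J$. Let $Z(e)$ be its set of elements. By the choice of $J$, we have $|Z(e)|<\ell$.

*Claim. Every $H\subseteq J$ with $1\le|H|\le\ell$ has a member in $Z(e(H))$.*

Suppose that $H$ does not, and put $e=e(H)$. The set $H$ appears in the ranking for $e$. So $H'=\operatorname{first}(e,Z(e))$ exists, and $p(H',e)\le p(H,e)$. Since the chain cannot be extended within $J$, we have $H'\subseteq D\setminus J\subseteq O$.

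Let $Q$ be a cheapest substitute for $H'$ with effect $e$, and define
$$O'=\big(O\setminus(P(H)\cup H')\big)\cup H\cup Q.$$
This family is a packing, for the following reasons.

- Each of $H$ and $Q$ is a packing.
- No member of $Q$ meets a member of $H$, by $(*)$.
- Every member of $O$ that meets a member of $H$ has been removed.
- Each member of $Q$ precedes and meets a member of $H'\subseteq O$. By exclusivity, it meets no remaining member of $O$.

By $(*)$, the families $P(H)$ and $H'$ have no common member. Therefore
$$\operatorname{sig}(O')=\operatorname{sig}(O)-e+e=\operatorname{sig}(O),$$
$$\operatorname{cost}(O')\le\operatorname{cost}(O)-p(H,e)+p(H',e)\le\operatorname{cost}(O).$$
Also $O'\ne O$, because the members of $H$ are not in $O$. But $O$ is the unique cheapest packing with its signature. This proves the claim.

We now show by induction on $j\le\ell$ that at most $\ell^j$ subsets $H\subseteq J$ of size $j$ have any given value $e(H)=e$. This is clear for $j=0$. For $j\ge1$, the claim says that $H$ contains one of the fewer than $\ell$ elements $z\in Z(e)$. The set $H\setminus\{z\}$ then has size $j-1$ and the prescribed value $e-e(\{z\})$, which completes the induction.

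Taking $j=\ell$ and summing over all effects, we get
$$(2\ell)^\ell\le\binom{2\ell^2}{\ell}\le W\ell^\ell<(2\ell)^\ell,$$
a contradiction. □

### A.3 Proof of Lemma 11

We process the elements of $V$ in a fixed order. A *state* consists of the set $U$ of unprocessed elements and a set $\mathcal P$ of patterns with domains in $U$. A subset of $U$ is *free* if it contains the domain of no pattern in $\mathcal P$. Let $\Phi$ be the number of free sets. Initially all free sets have fewer than $h$ elements, so $\Phi\le(N+1)^h$.

Let $v$ be the next element. Let $\mathcal P^0$ consist of the patterns whose domains omit $v$. For a sign $b$, let $\mathcal P^b$ consist of $\mathcal P^0$ together with the patterns that give $v$ the sign $b$, with $v$ deleted from their domains. Let $\Phi^0,\Phi^+,\Phi^-$ be the corresponding numbers of free subsets of $U\setminus\{v\}$.

A set that is free for any of these three families is free for $\mathcal P$. If $A$ is free for both $\mathcal P^+$ and $\mathcal P^-$, then $A\cup\{v\}$ is also free for $\mathcal P$. Hence
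$$\Phi^0\le\Phi,\qquad\Phi^++\Phi^-\le\Phi.$$

Choose a sign $b$ with $\Phi^b\le\Phi/2$, and branch in two ways.

- *Default:* give $v$ the sign opposite to $b$, and continue with $\mathcal P^0$.
- *Override*, allowed only if $\Phi^b\ge1$: give $v$ the sign $b$, and continue with $\mathcal P^b$.

At the end of each branch, list the set of elements that received the sign $+$.

A branch has at most $h\log_2(N+1)$ overrides and is determined by their positions. This gives the bound on the size of the list. Free sets always have fewer than $h$ elements, so each step takes time $(N+1)^{O(h)}$.

Let $f$ be a partial labeling that matches no initial pattern. Follow the branch that overrides exactly when $f(v)=b$. By induction, $f$ matches no pattern in any state of this branch. In particular, the pattern with empty domain never appears. So the empty set stays free, and all the required overrides are allowed. The branch agrees with $f$ wherever $f$ is defined. □

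### A.4 Proof of Theorem 16

We reduce from Exact Cover by 3-Sets. Take an instance with $3k$ elements and $p\ge k$ triples, and put $w=p+1$. Create one point for each triple and $w$ copies of each element. Join each triple to the $3w$ copies of its elements. Let $d$ be the shortest-path metric of this bipartite graph, truncated at $4$. Set $m=k+3kw$.

Every clustered point other than a center costs at least $g(1)$. So every solution costs at least $3kw\,g(1)$, with equality only if all these points are adjacent to their centers. A triple has $3w$ neighbors, while a copy has at most $p<3w$. Hence equality holds exactly when the centers are $k$ disjoint triples, each clustered with all its neighbors. Such a solution is an exact cover.

For the penalized problem, take $g(1)<\theta<g(2)$. Compared with leaving all its points as noise, a cluster saves at most $\theta+3w(\theta-g(1))$. Equality holds only for a triple clustered with exactly its neighbors. So the best possible value is again attained exactly by the exact covers.

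If an exact cover exists, every optimal solution therefore has clusters of radius $1$ and diameter $2$. Its centers are at mutual distance $4$, and each copy is at distance at least $3$ from the other centers. No edge joins two clusters, so they are at distance at least $2$. There are $p-k<(3w+1)/2$ noise points. Thus the promise holds.

An algorithm for the promise problem, stopped at its time bound, then decides Exact Cover by 3-Sets. We only have to check whether its output is an exact cover. □

### A.5 Proof of Theorem 17

Take $k/2$ cycles of length $2L$, each with its graph metric. Put points of different cycles at distance $L$. In each cycle choose $i$ independently and uniformly. Take the clusters $\{i,i+1\}$ and $\{i+L,i+L+1\}$, with centers $i$ and $i+L$, where indices are modulo $2L$. By the choice of $L$, this clustering has both separation properties.

Fix a tree. For each cycle, consider the lowest node that contains the whole cycle. Some adjacent pair of the cycle is split between its children. Every node containing that pair contains the whole cycle, so the tree fails if that pair is a cluster. This happens with probability $1/L$, independently for each cycle.

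Hence each tree captures the random clustering with probability at most $(1-1/L)^{k/2}\le e^{-k/(2L)}$. □

### A.6 Proof of Theorem 19

**Running time.** There are $n^{O(1/\epsilon)}$ choices of $G$. The functions $\theta\mapsto w_\theta(B)$ are affine, so there are $O(n^4)$ intervals. Any two of the sets $K(B)$ are nested or disjoint. Step 5 is therefore a knapsack dynamic program on a forest, indexed by the numbers of items and points. Since $B\subseteq K(B)$, it returns a packing.

**Components are small.** Consider a union of at most two nets, and put $u=5^j$. We show by induction on $j$ that each component of the members of level at most $j$ has diameter at most $10u$.

By induction, each component of the members of lower level has diameter at most $2u$. Call two members of level $j$ *linked* if they meet each other or meet a common lower component. Their centers are then within $4u$.

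If a component had three or more members of level $j$, one of them would be linked to two others. Two of these three would come from the same net and have centers within $8u$, which is impossible. So a component has at most two members of level $j$. If it has none, it is a lower component. Otherwise each of its points is within $3u$ of the center of one of them.

This proves the bound $10u$. It also shows that, for $B$ of level $j$, the set $K(B)$ lies within $7u$ of the center of $B$.

**Shadows.** Let $\mathcal C$ be a widely separated packing. Consider the run in which $G$ consists of its most expensive clusters. If $G=\mathcal C$ we are done. Otherwise, let $\mathcal C'=\mathcal C\setminus G$, and let $m'$ be the number of points it covers. All members of $\mathcal C'$ are retained, and every retained item costs at most $\epsilon\operatorname{cost}(\mathcal C)$.

The *shadow* of $A\in\mathcal C'$ in a net is $A$ itself if $A$ was kept. Otherwise it is a kept item that caused $A$ to be skipped. If $A$ has level $j$, its shadow has level $j$ and a center within $8\cdot5^j$ of the center of $A$. The shadow has $w_\theta$ at least $w_\theta(A)$ for every $\theta$ in the closure of the net's interval.

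For each $A\in\mathcal C'$, choose its shadow in either of two fixed nets. We claim that the sets $K(\cdot)$ of the chosen shadows are disjoint. Let $B,B'$ be the shadows of distinct clusters $A,A'$ of levels $j\ge j'$. If $K(B)$ meets $K(B')$, it contains $K(B')$. The centers of $A$ and $A'$ are then within
$$(8+7+8)\,5^j=23\cdot5^j.$$
For $j=j_0$, this contradicts the choice of $j_0$. For $j>j_0$, the radius of $A$ exceeds $5^{j-1}$, and it contradicts wide separation.

**A good family of shadows.** The first interval has $0$ in its closure, so the shadows in the first net cost at most $\operatorname{cost}(\mathcal C')$. The last interval is unbounded, so the shadows in the last net cover at least $m'$ points. Take the first net whose shadows cover at least $m'$ points. If it is the very first net, use these shadows.

Otherwise, let $\theta$ be the common endpoint of its interval and the previous one. Start from the shadows in the previous net. Replace them one at a time by the new shadows, until at least $m'$ points are covered. Just before the last replacement, the family covers $M<m'$ points at some cost $c$, and
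$$\theta M-c\ge\theta m'-\operatorname{cost}(\mathcal C').$$
Hence $c\le\operatorname{cost}(\mathcal C')$. The last replacement adds at most $\epsilon\operatorname{cost}(\mathcal C)$.

In both cases the family is feasible in step 5. Together with $G$ it costs at most $(1+\epsilon)\operatorname{cost}(\mathcal C)$, and discarding surplus points does not raise the cost.

**The penalized problem.** Take $G=\emptyset$, retain all items, and use only the net for the given $\theta$. Maximize the total $w_\theta$ over families of $k$ members with disjoint sets $K(B)$. The shadows of any widely separated packing form such a family, and their total $w_\theta$ is at least that of the packing. □
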